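# Discrepancy principle with data correction: comparison with all continuous parameter choice rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how close a computable method can come to the best parameter choice in nonsmooth Tikhonov regularization. We treat linear inverse problems in Banach spaces with a squared-norm fidelity, a convex penalty and a known noise bound $\delta$. The error is the Bregman distance based at the approximate solution. First, we modify the sequential discrepancy principle by letting each step correct the data within the noise ball. With exact minimization the error never increases, and the iteration stops after $\mathcal O(|\log\delta|)$ steps. Then, we show that for each exact solution the final error is at most the worst-case error of every continuous parameter choice rule bounded by the initial parameter, even a rule designed with knowledge of that solution. The constant is one and no source condition is needed. The rules are evaluated at a larger noise level, which can be any prescribed multiple of $\delta$ greater than two. Inexact minimization adds a term proportional to the duality gap. Four examples show that the factor two cannot be lowered, that the data correction and the continuity of the rules cannot be dropped, and that the Bregman distance cannot be replaced by the norm.

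*Keywords:* discrepancy principle; regularization parameter; oracle inequality; value function; inexact minimization; Tikhonov regularization.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and $K:X\to Y$ a bounded linear operator. We wish to recover $x^\dagger\in X$ from data $y^\delta$ with
$$\|y^\delta-y^\dagger\|\le\delta,\qquad y^\dagger=Kx^\dagger, \tag{1.1}$$
where $\delta>0$ is known. Tikhonov regularization with data $y$ and parameter $\eta>0$ minimizes
$$J_\eta(x;y)=\tfrac12\|Kx-y\|^2+\eta\psi(x). \tag{1.2}$$
The penalty $\psi$ is convex and may be nonsmooth, as are the $\ell^1$ norm, total variation and the elastic net.

The discrepancy principle (Morozov, 1966) selects $\eta$ so that the residual is of size $\delta$. Jin *et al.* (2012) developed iterations that realize it for nonsmooth models, using the value function of (1.2). They judged the outcome against the optimal parameter, computed with knowledge of $x^\dagger$, and found good agreement in four examples. They also bounded the selected parameter by $\mathcal O(\delta)$ for norm-power penalties, which explains why the principle is suboptimal for smooth solutions. Their theory leaves out the $L^1$–TV model, and they close by asking about inexact minimization. Behind these points lies one question: can an iteration stopped by the discrepancy principle be guaranteed to do as well as the best parameter choice, for every convex model and every solution?

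For quadratic penalties in Hilbert spaces much is known. The rules of Raus (1985) and Gfrerer (1987) and the monotone error rule (Tautenhahn & Hämarik, 1999) are quasi-optimal, i.e., optimal for each solution up to a constant; see Raus & Hämarik (2007). The proofs use spectral theory.

For convex penalties, the results known to us give rates or upper bounds in terms of the smoothness of $x^\dagger$. See Burger & Osher (2004) for a priori choices, and Bonesky (2009), Hofmann & Mathé (2012) and Anzengruber *et al.* (2014) for the discrepancy principle. Miller (2021) proved that the principle is nearly minimax on certain smoothness classes. Kindermann (2016) and Hofmann *et al.* (2019) obtained error splittings in the Bregman distance used here, with rates up to $\mathcal O(\delta)$. Higher rates hold under stronger source conditions (Neubauer *et al.*, 2010; Grasmair, 2013). None of these results compares a method with the actual error of the best rule at the given solution.

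In this paper we obtain such a comparison. Fix $\tau>1$, and let $\eta_k$ decrease from $\eta_0$ with ratio $2/(1+\tau)$. Step $k$ solves
$$\min_{x\in X,\ \|y-y^\delta\|\le\delta}\ \tfrac12\|Kx-y\|^2+\eta_k\psi(x)-\eta_k\langle w_{k-1},y\rangle, \tag{1.3}$$
where $w_{k-1}$ is the dual solution of the previous step. We stop at the first $N$ with $\|Kx_N-y^\delta\|\le\tau\delta$. Our main result, Theorem 3.5, states that with exact minimization and for every $\sigma>(1+\tau)\delta$,
$$\text{error of }x_N\ \le\ \inf_{\alpha}\ \sup_{\|y-y^\dagger\|\le\sigma}\ \big(\text{error of the minimizer of }J_{\alpha(y)}(\cdot\,;y)\big). \tag{1.4}$$
The error is the Bregman distance (2.3). The infimum runs over all continuous rules $\alpha$ with values in $]0,\eta_0]$, including those that depend on $x^\dagger$. We assume only convexity, lower semicontinuity and the existence of minimizers. The theorem also covers inexact minimization, and a corollary covers the unsquared fidelity of the $L^1$–TV model.

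Since (1.3) changes the data, the method is not a parameter choice rule in the strict sense. This is unavoidable: we show that no such rule satisfies (1.4) for all convex penalties, even with a larger constant and a larger noise level.

Several ingredients have precedents. Monotonicity of the error underlies the monotone error rule, which Hämarik *et al.* (2016) carried over to discretization in Banach spaces, and also Bregman iteration (Osher *et al.*, 2005). A fidelity modified by the noise level appears in Neubauer (2010), and dual iterations with decreasing parameters appear in Garrigos *et al.* (2018). The dual of (1.3) is an incremental problem with dry friction, as in rate-independent systems (Mielke & Roubíček, 2015). To our knowledge, the iteration (1.3) and the inequality (1.4) are new.

Section 2 expresses the error through the value function. Section 3 presents the algorithm and proves (1.4). Section 4 gives four examples that mark the limits of the result.

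## 2. Properties of value function

We write $B(y,r)$ for the closed ball in $Y$, and $\psi^*$ for the convex conjugate of $\psi$. The following assumptions hold throughout.

**ASSUMPTIONS 2.1**

(a) The penalty $\psi:X\to[0,\infty]$ is convex and lower semicontinuous, and $\psi(x^\dagger)<\infty$.

(b) For every $\eta>0$ and $y\in Y$, the functional $J_\eta(\cdot\,;y)$ has a minimizer.

Let $j_2$ be the subdifferential of $\frac12\|\cdot\|^2$ on $Y$. Thus $v\in j_2(r)$ means $\|v\|=\|r\|$ and $\langle v,r\rangle=\|r\|^2$. Since the fidelity is continuous, $x$ minimizes (1.2) if and only if some $w\in Y^*$ satisfies
$$K^*w\in\partial\psi(x),\qquad \eta w\in j_2(y-Kx). \tag{2.1}$$
Let $S(\eta,y)$ be the nonempty set of such pairs $(x,w)$. It is the zero set of the duality gap
$$\Gamma_\eta(x,w;y)=\big[\psi(x)+\psi^*(K^*w)-\langle w,Kx\rangle\big]+\Big[\tfrac1{2\eta}\|y-Kx\|^2+\tfrac\eta2\|w\|^2-\langle w,y-Kx\rangle\Big]. \tag{2.2}$$
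Both brackets are non-negative by the Fenchel–Young inequality. See Aubin-Frankowski & De Castro (2026) for a recent use of this splitting in stopping criteria.

We measure the error by
$$E(w)=\psi(x^\dagger)+\psi^*(K^*w)-\langle w,y^\dagger\rangle\ge0. \tag{2.3}$$
If $K^*w\in\partial\psi(x)$, then $E(w)=\psi(x^\dagger)-\psi(x)-\langle K^*w,x^\dagger-x\rangle$ is the Bregman distance based at $x$. It equals $\frac12\|x-x^\dagger\|^2$ for $\psi=\frac12\|\cdot\|^2$ on a Hilbert space. It is bounded below by a multiple of $\|x-x^\dagger\|^2$ whenever $\psi$ is strongly convex, e.g., for the elastic net.

Let $F(\eta,y)=\min_xJ_\eta(x;y)$ be the value function. It is convex in $y$ and bounded above by $J_\eta(x^\dagger;y)$, and hence continuous in $y$. We shall use the coordinates
$$\lambda=1/\eta,\qquad z=\lambda(y-y^\dagger), \tag{2.4}$$
and the functions
$$L(w;\lambda,z)=\lambda E(w)+\tfrac12\|w\|^2-\langle w,z\rangle,\qquad \Phi(\lambda,z)=\inf_{w\in Y^*}L(w;\lambda,z).$$

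**LEMMA 2.2** The function $\Phi$ is finite and jointly concave on $]0,\infty[\times Y$. In the coordinates (2.4),
$$\Phi(\lambda,z)=\lambda\psi(x^\dagger)-\lambda^2F(\eta,y),$$
and for all $x\in X$ and $w\in Y^*$,
$$L(w;\lambda,z)\le\Phi(\lambda,z)+\lambda\Gamma_\eta(x,w;y). \tag{2.5}$$
In particular, $w$ minimizes $L(\cdot\,;\lambda,z)$ if $(x,w)\in S(\eta,y)$.

*Proof.* For $\psi(x)<\infty$, expanding the definitions gives
$$L(w;\lambda,z)=\lambda\psi(x^\dagger)-\lambda^2J_\eta(x;y)+\lambda\Gamma_\eta(x,w;y).$$
Take for $x$ a minimizer of $J_\eta(\cdot\,;y)$. Then the minimum of the gap over $w$ is zero, which gives the formula for $\Phi$. For general $x$, the inequality $J_\eta(x;y)\ge F(\eta,y)$ gives (2.5). Finally, $\Phi$ is an infimum of affine functions of $(\lambda,z)$. □

Jin *et al.* (2012, Lemma 3.6) showed that the discrepancy is convex in $1/\eta$ for the quadratic model, and remarked that this may fail for nonsmooth ones. Lemma 2.2 supplies a substitute: $\eta^{-2}F(\eta,y)$ is convex in $1/\eta$ for every convex penalty. Moreover, the error is a slope of $\Phi$ in the variable $\lambda$, in the following sense.

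**LEMMA 2.3** Let $\lambda>0$, $z\in Y$ and $0<\theta<1$, and put $\eta=1/(\theta\lambda)$. Then every $(x,w)\in S(\eta,y^\dagger+\eta z)$ satisfies
$$E(w)\ge\frac{\Phi(\lambda,z)-\Phi(\theta\lambda,z)}{(1-\theta)\lambda}.$$

*Proof.* By Lemma 2.2, $w$ minimizes $L(\cdot\,;\theta\lambda,z)$. Hence $\Phi(\lambda,z)\le L(w;\lambda,z)=\Phi(\theta\lambda,z)+(1-\theta)\lambda E(w)$. □

The pairs in $S(\eta,y)$ need not be unique, but the norm of $w$ is.

**LEMMA 2.4** The number $\|w\|$ is the same for all $(x,w)\in S(\eta,y)$, and it depends continuously on $(\eta,y)\in\,]0,\infty[\times Y$.

*Proof.* Let $(x,w)\in S(\eta,y)$ and $(x',w')\in S(\eta',y')$. Put $s=\|w\|$, $s'=\|w'\|$, $r=y-Kx$ and $r'=y'-Kx'$. By (2.1) and the monotonicity of $\partial\psi$,
$$(s-s')(\eta s-\eta's')\le\langle w-w',r-r'\rangle\le\langle w-w',y-y'\rangle.$$
Therefore $\eta'(s-s')^2\le|\eta-\eta'|\,s\,|s-s'|+(2s+|s-s'|)\|y-y'\|$, and both assertions follow. □

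Finally, we define the benchmark. Fix $\eta_0>0$ and set
$$e(\eta,y)=\inf\{E(w):(x,w)\in S(\eta,y)\},\qquad \mathrm{Opt}(\sigma)=\inf_\alpha\ \sup_{y\in B(y^\dagger,\sigma)}e(\alpha(y),y). \tag{2.6}$$
Here $\alpha$ runs over all continuous maps from $B(y^\dagger,\sigma)$ to $]0,\eta_0]$. The competitor may thus use $x^\dagger$ both to design the rule and to select among several minimizers.

Every a priori choice in $]0,\eta_0]$ is admissible. So is the discrepancy principle, truncated at $\eta_0$, whenever its equation has a unique root for all data in the ball. Indeed, the residual $\eta\|w\|$ is monotone in $\eta$ and, by Lemma 2.4, jointly continuous.

## 3. Algorithm and its optimality

### 3.1 *The algorithm*

Put $B_\delta=B(y^\delta,\delta)$. After division by $\eta_k$, problem (1.3) has the dual
$$\min_{w\in Y^*}\ \psi^*(K^*w)-\langle w-w_{k-1},y^\delta\rangle+\tfrac{\eta_k}2\|w\|^2+\delta\|w-w_{k-1}\|. \tag{3.1}$$
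Up to a constant, this is the dual Tikhonov functional plus a friction term of strength $\delta$. For a triple $(x_k,y_k,w_k)\in X\times B_\delta\times Y^*$, the sum of the primal and dual objectives is the computable gap $\Gamma_{\eta_k}(x_k,w_k;y_k)+\gamma_k$, where
$$\gamma_k=\delta\|w_k-w_{k-1}\|+\langle w_k-w_{k-1},y_k-y^\delta\rangle\ge0.$$
Algorithm 1 accepts any triple whose gap is at most $\varepsilon$. The case $\varepsilon=0$ is exact minimization.

---

**Algorithm 1** Discrepancy principle with data correction

1. Choose $\eta_0>0$, $\tau>1$ and $\varepsilon\ge0$. Set $q=2/(1+\tau)$, $k=0$ and $y_0=y^\delta$.
2. Find $(x_0,w_0)$ with $\Gamma_{\eta_0}(x_0,w_0;y_0)\le\varepsilon$.
3. **while** $\|Kx_k-y^\delta\|>\tau\delta$ **do**
4. &emsp;increase $k$ by one and set $\eta_k=q\eta_{k-1}$;
5. &emsp;solve (1.3) and (3.1) for $(x_k,y_k,w_k)\in X\times B_\delta\times Y^*$ with $\Gamma_{\eta_k}(x_k,w_k;y_k)+\gamma_k\le\varepsilon$.
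6. **end while**
7. **output** $N=k$ and $(x_N,w_N)$.

---

**LEMMA 3.1** Every step can be carried out if $\varepsilon>0$. The same holds for $\varepsilon=0$ if the minimum in (1.3) is attained, which is always the case for reflexive $Y$.

*Proof.* The objective of (1.3) is bounded below, and its term $\frac12\|Kx-y\|^2$ is a continuous convex function of $y-Kx$. By Fenchel duality (Ekeland & Temam, 1976, Chapter III), there is no duality gap and (3.1) has a solution. This proves the first two assertions. If $Y$ is reflexive, the continuous convex function $F(\eta_k,y)-\eta_k\langle w_{k-1},y\rangle$ attains its minimum on $B_\delta$, and Assumption 2.1(b) provides $x_k$. □

For Hilbertian $Y$ and $\varepsilon=0$, the variable $y$ can be eliminated. Then $x_k$ minimizes
$$\tfrac12\operatorname{dist}(Kx+\eta_kw_{k-1},B_\delta)^2-\eta_k\langle w_{k-1},Kx\rangle+\eta_k\psi(x),$$
$y_k$ is the projection of $Kx_k+\eta_kw_{k-1}$ onto $B_\delta$, and $w_k=(y_k-Kx_k)/\eta_k$. The smooth part has a $\|K\|^2$-Lipschitz gradient, as in (1.2), so the same proximal solvers apply.

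### 3.2 *Monotonicity and termination*

We write
$$E_k=E(w_k),\qquad\lambda_k=1/\eta_k,\qquad z_k=\lambda_k(y_k-y^\dagger),\qquad Z_k=\lambda_k(B_\delta-y^\dagger).$$
The set $B_\delta-y^\dagger$ is convex, contains $0$ by (1.1), and lies in $B(0,2\delta)$. Hence
$$0\in Z_{k-1}\subset Z_k\subset B(0,2\delta\lambda_k). \tag{3.2}$$
In particular, both $z_{k-1}$ and $z_k$ belong to $Z_k$. For each step $k\ge1$ we introduce
$$\Psi_k(\lambda,z)=\Phi(\lambda,z)+\langle w_{k-1},z\rangle,\qquad V_k(\lambda)=\sup_{z\in Z_k}\Psi_k(\lambda,z),$$
and the affine functions
$$a_k(\lambda)=\lambda E_{k-1}+\tfrac12\|w_{k-1}\|^2,\qquad b_k(\lambda)=\lambda E_k+\tfrac12\|w_k\|^2+\sup_{z\in Z_k}\langle w_{k-1}-w_k,z\rangle.$$
The next lemma says that, up to the tolerance, two consecutive errors are slopes of one concave function.

**LEMMA 3.2** The function $V_k$ is finite and concave on $]0,\infty[$, and $V_k\le\min(a_k,b_k)$. Moreover,
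$$\Psi_k(\lambda_{k-1},z_{k-1})\ge a_k(\lambda_{k-1})-\lambda_{k-1}\varepsilon,\qquad\Psi_k(\lambda_k,z_k)\ge b_k(\lambda_k)-\lambda_k\varepsilon. \tag{3.3}$$

*Proof.* Bounding $\Phi$ by $L(w_{k-1};\cdot,\cdot)$ and by $L(w_k;\cdot,\cdot)$ gives the upper bounds. Concavity holds because $\Psi_k$ is jointly concave and $Z_k$ is convex. The first inequality in (3.3) is (2.5) for step $k-1$. For the second, note that
$$\sup_{z\in Z_k}\langle w_{k-1}-w_k,z-z_k\rangle=\lambda_k\sup_{y\in B_\delta}\langle w_{k-1}-w_k,y-y_k\rangle=\lambda_k\gamma_k.$$
Thus (2.5) yields $\Psi_k(\lambda_k,z_k)\ge b_k(\lambda_k)-\lambda_k\gamma_k-\lambda_k\Gamma_{\eta_k}(x_k,w_k;y_k)$. □

**THEOREM 3.3** Let $Q_k=E_k+\frac{\eta_k}2\|w_k\|^2$. Every step $k\ge1$ of Algorithm 1 satisfies
$$E_k\le E_{k-1}+\tfrac{\tau+3}{\tau-1}\,\varepsilon,\qquad Q_k\le Q_{k-1}+\varepsilon. \tag{3.4}$$
The algorithm stops no later than the first $k$ with
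$$4\eta_k\big(2\psi(x^\dagger)+2\delta^2/\eta_0+(k+3)\varepsilon\big)\le(\tau-1)^2\delta^2.$$
In particular, $N=\mathcal O(|\log\delta|)$ as $\delta\to0$ for fixed $\tau$, $\eta_0$ and $x^\dagger$ and bounded $\varepsilon$.

*Proof.* Lemma 3.2 and (3.2) give
$$a_k(\lambda_{k-1})\le b_k(\lambda_{k-1})+\lambda_{k-1}\varepsilon,\qquad b_k(\lambda_k)\le a_k(\lambda_k)+\lambda_k\varepsilon. \tag{3.5}$$
Adding them, we find $(\lambda_k-\lambda_{k-1})(E_k-E_{k-1})\le(\lambda_k+\lambda_{k-1})\varepsilon$. This is the first inequality in (3.4), since $\frac{1+q}{1-q}=\frac{\tau+3}{\tau-1}$. The supremum in $b_k$ is non-negative because $0\in Z_k$. So the second inequality in (3.5) gives
$$Q_k\le E_{k-1}+\tfrac{\eta_k}2\|w_{k-1}\|^2+\varepsilon\le Q_{k-1}+\varepsilon.$$

Next, $E(0)\le\psi(x^\dagger)$ because $\psi\ge0$. Using (2.5) and $\Phi\le L(0;\cdot,\cdot)$ at step $0$, we obtain
$$Q_0\le\psi(x^\dagger)+\varepsilon+\delta\|w_0\|\le\psi(x^\dagger)+\varepsilon+\tfrac12Q_0+\delta^2/\eta_0.$$
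Hence $Q_k\le2\psi(x^\dagger)+2\delta^2/\eta_0+(k+2)\varepsilon$.

The second bracket in (2.2) is at least $(\|y_k-Kx_k\|-\eta_k\|w_k\|)^2/(2\eta_k)$. Consequently,
$$\|y_k-Kx_k\|^2\le\big(\eta_k\|w_k\|+\sqrt{2\eta_k\varepsilon}\big)^2\le4\eta_k(Q_k+\varepsilon).$$
Since $y_k\in B_\delta$, the stopping test is met once $\|y_k-Kx_k\|\le(\tau-1)\delta$. □

### 3.3 *Comparison with continuous rules*

The idea is to join the corrected data $y_0,\dots,y_N$ by a curve along which Tikhonov regularization is never better than the output. Every continuous rule must meet this curve.

**LEMMA 3.4** Let $\sigma>(1+\tau)\delta$ and $\varepsilon'>\varepsilon$, and put
$$\theta=\frac{(1+\tau)\delta}\sigma,\qquad C_N=\frac{\tau+3}{\tau-1}N+\frac2{1-\theta}.$$
There is a continuous map $\hat y:[0,\eta_0/\theta]\to B(y^\dagger,\sigma)$, with $\hat y(\eta_N/\theta)=y^\dagger+(\eta_N/\theta)z_N$, such that
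$$e(\eta,\hat y(\eta))\ge E_N-C_N\varepsilon'\qquad\text{for all }0<\eta\le\eta_0/\theta.$$

*Proof.* We construct a continuous map $z:[\lambda_0,\infty[\,\to Y$ with $z(\lambda_k)=z_k$ for $0\le k\le N$, with $\|z(\lambda)\|\le(1+\tau)\delta\lambda$, and with
$$D(\lambda):=\frac{\Phi(\lambda,z(\lambda))-\Phi(\theta\lambda,z(\lambda))}{(1-\theta)\lambda}\ge E_N-C_N\varepsilon'. \tag{3.6}$$

*The interval $[\lambda_{k-1},\lambda_k]$, $1\le k\le N$.* The finite concave function $V_k$ is uniformly continuous on this interval. Choose nodes $\lambda_{k-1}=t_0<\dots<t_m=\lambda_k$ such that $V_k$ oscillates by at most $\lambda_0(\varepsilon'-\varepsilon)/2$ between neighbouring nodes. Choose $\zeta_i\in Z_k$ with
$$\Psi_k(t_i,\zeta_i)\ge V_k(t_i)-t_i(\varepsilon+\varepsilon')/2.$$
By Lemma 3.2 we may take $\zeta_0=z_{k-1}$ and $\zeta_m=z_k$.

Let $z(\lambda)$ be the piecewise linear interpolant of the points $(t_i,\zeta_i)$. Then $z(\lambda)\in Z_k$, so
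$$\|z(\lambda)\|\le2\delta\lambda_k\le2\delta\lambda/q=(1+\tau)\delta\lambda.$$
The joint concavity of $\Psi_k$ and the choice of the nodes give
$$\Psi_k(\lambda,z(\lambda))\ge V_k(\lambda)-\lambda\varepsilon'.$$
We also have $\Psi_k(\theta\lambda,z(\lambda))\le V_k(\theta\lambda)$. The linear term of $\Psi_k$ cancels in a difference at equal $z$, and therefore
$$D(\lambda)\ge\frac{V_k(\lambda)-V_k(\theta\lambda)}{(1-\theta)\lambda}-\frac{\varepsilon'}{1-\theta}\ge\frac{V_k(\lambda_k)-V_k(\theta\lambda_k)}{(1-\theta)\lambda_k}-\frac{\varepsilon'}{1-\theta}.$$
The last step holds because the slope of a chord of a concave function does not increase when both endpoints move to the right. By Lemma 3.2, $V_k(\lambda_k)\ge b_k(\lambda_k)-\lambda_k\varepsilon$ and $V_k(\theta\lambda_k)\le b_k(\theta\lambda_k)$. As $b_k$ has slope $E_k$, we get $D(\lambda)\ge E_k-2\varepsilon'/(1-\theta)$. Now (3.4) gives (3.6).

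*The interval $[\lambda_N,\infty[$.* Here we use the resolvent identity for proximal maps; cf. Miller (2021). Put
$$y(\lambda)=Kx_N+\frac{\lambda_N}\lambda(y_N-Kx_N),\qquad z(\lambda)=\lambda(y(\lambda)-y^\dagger). \tag{3.7}$$
Both $y_N$ and, by the stopping test, $Kx_N$ lie in $B(y^\dagger,(1+\tau)\delta)$. Hence so does $y(\lambda)$.

Replacing $(\eta_N,y_N)$ by $(1/\lambda,y(\lambda))$ leaves the first bracket of $\Gamma_{\eta_N}(x_N,w_N;y_N)$ unchanged and multiplies the second by $\lambda_N/\lambda\le1$. So the gap remains at most $\varepsilon$, and (2.5) gives
$$\Phi(\lambda,z(\lambda))\ge L(w_N;\lambda,z(\lambda))-\lambda\varepsilon.$$
Together with $\Phi(\theta\lambda,z(\lambda))\le L(w_N;\theta\lambda,z(\lambda))$, this shows that $D(\lambda)\ge E_N-\varepsilon/(1-\theta)$.

*The curve.* For $\eta=1/(\theta\lambda)$ set $\hat y(\eta)=y^\dagger+\eta z(\lambda)$. Then $\|\hat y(\eta)-y^\dagger\|\le(1+\tau)\delta/\theta=\sigma$. By (3.7), the map extends continuously to $\eta=0$ with the value $y^\dagger+(Kx_N-y^\dagger)/\theta$. Lemma 2.3 and (3.6) complete the proof. □

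Now we can state the main result.

**THEOREM 3.5** Let Assumptions 2.1 and (1.1) hold, and let $(x_N,w_N)$ be any output of Algorithm 1. Then for every $\sigma>(1+\tau)\delta$,
$$E(w_N)\le\mathrm{Opt}(\sigma)+\Big(\frac{\tau+3}{\tau-1}N+\frac{2\sigma}{\sigma-(1+\tau)\delta}\Big)\varepsilon.$$
In particular, exact minimization gives $E(w_N)\le\mathrm{Opt}(\sigma)$.

*Proof.* Let $\alpha:B(y^\dagger,\sigma)\to\,]0,\eta_0]$ be continuous, let $\varepsilon'>\varepsilon$, and take $\hat y$ from Lemma 3.4. The continuous function $\eta\mapsto\alpha(\hat y(\eta))-\eta$ is positive at $0$ and nonpositive at $\eta_0$. Hence it vanishes at some $\eta\in\,]0,\eta_0]$. For $y=\hat y(\eta)$ we obtain $e(\alpha(y),y)\ge E_N-C_N\varepsilon'$. Let $\varepsilon'\downarrow\varepsilon$ and take the infimum over $\alpha$. □

Any prescribed ratio $\sigma/\delta>2$ is reached by choosing $\tau$ close enough to $1$, at the cost of more steps. Thus every worst-case bound for (2.3), proved for any admissible rule under any source condition, passes to Algorithm 1 with $\sigma$ in place of $\delta$. The algorithm needs to know neither the rule nor the condition.

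### 3.4 *Consequences*

In this subsection $\varepsilon=0$. We begin with the classical model, for which $x_\eta(y)$ denotes the minimizer of (1.2).

**COROLLARY 3.6** Let $X$ and $Y$ be Hilbert spaces and $\psi=\frac12\|\cdot\|^2$. Then
$$\|x_N-x^\dagger\|\le(1+\tau)\inf_{0<\eta\le\eta_0}\ \sup_{y\in B(y^\dagger,\delta)}\|x_\eta(y)-x^\dagger\|.$$

*Proof.* Write $x_\eta(y^\dagger+v)-x^\dagger=u+Rv$ with $R$ linear. For $t\ge1$,
$$u+tRv=\tfrac{t+1}2(u+Rv)-\tfrac{t-1}2(u-Rv).$$
So the worst-case error at level $t\delta$ is at most $t$ times that at level $\delta$. Apply Theorem 3.5 with constant rules and let $\sigma\downarrow(1+\tau)\delta$. □

For $x^\dagger$ in the range of $K^*K$ this gives the rate $\mathcal O(\delta^{2/3})$, whereas the ordinary discrepancy principle saturates at $\mathcal O(\delta^{1/2})$ (Engl *et al.*, 1996).

The optimal parameter in Jin *et al.* (2012) is chosen separately for each data set. The next result covers such a choice, for the error (2.3), when the error curves have the familiar shape of one descent followed by one ascent.

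**COROLLARY 3.7** Let $Y$ be a Hilbert space and $\sigma>(1+\tau)\delta$. Suppose that for every $y\in B(y^\dagger,\sigma)$ the sublevel sets of $e(\cdot,y)$ in $]0,\eta_0]$ are intervals. Then
$$E(w_N)\le\sup_{y\in B(y^\dagger,\sigma)}\ \inf_{0<\eta\le\eta_0}e(\eta,y).$$

*Proof.* By Lemma 2.2, the dual solution $w$ is the proximal point of $\lambda E$ at $z$. It is therefore unique and continuous in $y$. Since $\lambda E(w)=\Phi(\lambda,z)-\frac12\|w\|^2+\langle w,z\rangle$, the function $e(\eta,\cdot)$ is continuous.

Let $t$ exceed the right-hand side. The relatively open sets $U_\eta=\{y:e(\eta,y)<t\}$, $0<\eta\le\eta_0$, cover the ball. Take a locally finite partition of unity $(\chi_i)$ with $\chi_i$ supported in $U_{\beta_i}$. The rule $\alpha=\sum_i\chi_i\beta_i$ is continuous, and $e(\alpha(y),y)\le t$ by the hypothesis. Hence $\mathrm{Opt}(\sigma)\le t$. □

Next we turn to the functional $\|Kx-y\|+\beta\psi(x)$, which includes the $L^1$–TV model. Let $S^1(\beta,y)$ be its set of primal–dual solutions, defined by
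$$K^*w\in\partial\psi(x),\qquad\|\beta w\|\le1,\qquad\langle\beta w,y-Kx\rangle=\|y-Kx\|.$$
The same output also competes with this model, where the worst case now includes the choice among its solutions.

**COROLLARY 3.8** Let $\sigma>(1+\tau)\delta$ and $\psi(\tilde x)=0$ for some $\tilde x\in X$. Let $\alpha:B(y^\dagger,\sigma)\to\,]0,\infty[$ be continuous with $\alpha(y)\|K\tilde x-y\|\le\eta_0$. Then
$$E(w_N)\le\sup\{E(w):y\in B(y^\dagger,\sigma),\ (x,w)\in S^1(\alpha(y),y)\}.$$

*Proof.* Fix $\varepsilon'>0$ and take $\theta$ and $\hat y$ from Lemma 3.4. Define a continuous curve in $B(y^\dagger,\sigma)$ by
$$\bar y(\eta)=\begin{cases}\hat y(\eta),&\eta_N/\theta\le\eta\le\eta_0/\theta,\\ y^\dagger+\eta z_N,&\eta_N\le\eta\le\eta_N/\theta,\\ Kx_N+(\eta/\eta_N)(y_N-Kx_N),&0\le\eta\le\eta_N.\end{cases}$$
For $\eta>\eta_N$ choose any $(x(\eta),w(\eta))\in S(\eta,\bar y(\eta))$. For $\eta\le\eta_N$ choose $(x_N,w_N)$, which lies in $S(\eta,\bar y(\eta))$ when $\eta>0$.

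We have $E(w(\eta))\ge E_N-C_N\varepsilon'$ along the whole curve. On the first piece this is Lemma 3.4. On the second it follows from Lemma 2.3 with $\eta_N/\eta$ in place of $\theta$, because $w_N$ minimizes $L(\cdot\,;\lambda_N,z_N)$. On the third it is trivial.

By Lemma 2.4, $f(\eta)=\alpha(\bar y(\eta))\|w(\eta)\|$ is continuous on $[0,\eta_0/\theta]$. Comparing $x(\eta)$ with $\tilde x$ in (1.2) gives $\eta\|w(\eta)\|\le\|K\tilde x-\bar y(\eta)\|$, so $f(\eta_0/\theta)<1$. If $f(\eta)=1$ for some $\eta>0$, then (2.1) shows that $(x(\eta),w(\eta))\in S^1(\alpha(\bar y(\eta)),\bar y(\eta))$. Otherwise $f(0)\le1$, and the same inclusion holds at $\eta=0$, where the residual vanishes. Let $\varepsilon'\downarrow0$. □

For penalties such as $\ell^1$ and TV the Bregman distance is a weak error measure, and stronger ones are usually treated by variational inequalities. The data correction preserves the rates that the discrepancy principle attains in that setting (Hofmann & Mathé, 2012).

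**PROPOSITION 3.9** Let $d:X\to[0,\infty]$, and let $\varphi:[0,\infty[\,\to[0,\infty[$ be concave and nondecreasing. Suppose that $\delta^2\le\eta_0\varphi(\delta)$ and
$$d(x)\le\psi(x)-\psi(x^\dagger)+\varphi(\|Kx-y^\dagger\|)\qquad\text{for all }x\in X.$$
Then $d(x_N)\le c\,\varphi(\delta)$, where $c$ depends only on $\tau$.

*Proof.* Let $\eta_*=\delta^2/\varphi(\delta)$, and let $i$ be the first index with $q^i\eta_0\le\eta_*$, so that $q^i\eta_0>q\eta_*$. We claim that $\eta_N\ge c_1\eta_*$ with $c_1=c_1(\tau)>0$. This is clear if $N\le i$.

For $N>i$, put $\rho=\|y_i-Kx_i\|=\eta_i\|w_i\|$. By concavity, $\varphi(\rho+2\delta)\le(2+\rho/\delta)\varphi(\delta)$, and $\varphi(\delta)\le\delta^2/\eta_i$. Hence
$$Q_i=\psi(x^\dagger)-\psi(x_i)+\langle w_i,Kx_i-y^\dagger\rangle+\frac{\rho^2}{2\eta_i}\le\frac{2\delta^2+3\delta\rho-\rho^2/2}{\eta_i}\le\frac{13\delta^2}{2\eta_i}.$$
Since step $N-1$ fails the stopping test, (3.4) gives
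$$(\tau-1)^2\delta^2<\|y_{N-1}-Kx_{N-1}\|^2\le2\eta_{N-1}Q_{N-1}\le13\delta^2\eta_{N-1}/\eta_i.$$
This proves the claim.

Finally, $x_N$ minimizes $J_{\eta_N}(\cdot\,;y_N)$, so $\psi(x_N)-\psi(x^\dagger)\le2\delta^2/\eta_N\le2\varphi(\delta)/c_1$. Also $\varphi(\|Kx_N-y^\dagger\|)\le(1+\tau)\varphi(\delta)$. □

## 4. Examples and discussions

Theorem 3.5 enlarges the noise level, alters the data, requires continuous rules and uses the Bregman distance. This section shows that each of these features is needed, even if an arbitrary constant is allowed.

**THEOREM 4.1** Let $\delta=1$ and $\eta_0,\sigma,C>0$. For each of the following statements there are Euclidean spaces $X=Y$ of dimension at most three, an invertible $K$, a convex penalty $\psi\ge0$, data $y^\delta$ and at most three solutions $x^\dagger$ satisfying (1.1) for which it holds.

(a) If $\sigma<2$, every $w\in Y^*$ violates $E(w)\le C\,\mathrm{Opt}(\sigma)$ for one of the solutions.

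(b) For every $\eta>0$, the pair $(x,w)\in S(\eta,y^\delta)$ violates $E(w)\le C\,\mathrm{Opt}(\sigma)$ for one of the solutions.

(c) Every $w\in Y^*$ violates $E(w)\le C\sup_{y\in B(y^\dagger,\sigma)}\inf_{\eta\le\eta_0}e(\eta,y)$ for one of the solutions.

(d) Every $x\in X$ violates $\|x-x^\dagger\|\le C\inf_{\eta\le\eta_0}\sup_{y\in B(y^\dagger,\sigma)}\|x_\eta(y)-x^\dagger\|$ for one of the solutions.

Parts (a), (c) and (d) exclude every method, and part (b) excludes every parameter choice rule, continuous or not. The four examples below constitute the proof.

Multiplying $\psi$ by a constant multiplies the Bregman errors by that constant and divides the parameters by it. Each competing rule below takes finitely many values, so we may ignore the bound $\eta_0$. In the first three examples $K=I$, so that $x=y-\eta w$, and $E(w)=0$ if and only if $w\in\partial\psi(x^\dagger)$. We write $t_+=\max(t,0)$.

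### 4.1 *Example 1: the factor two*

Let $\sigma<2$, choose $c\in\,]-1,1-\sigma[$, and set
$$\psi(x)=(x+5)_++(x-c)_+,\qquad y^\delta=0,\qquad x^\dagger=\pm1.$$
For $x^\dagger=-1$ the data lie in $]-3,1[$. The choice $\eta=2$ gives $x=y-2$ and $w=1\in\partial\psi(-1)$. For $x^\dagger=1$, the choice $\eta=(1-\sigma-c)/2$ gives $x=y-2\eta\ge c$ and $w=2\in\partial\psi(1)$.

Thus $\mathrm{Opt}(\sigma)=0$ for both solutions. Their subdifferentials are disjoint, which proves (a).

### 4.2 *Example 2: the data correction*

Let $A\ge\max(2,2\sigma)$, $R=A^2+\sigma$ and $b=A+A^{-2}$. On $\mathbb R^2$ take
$$\psi(s,t)=A(s+R)_++A^{-2}(s+A)_++t_+,\qquad y^\delta=(0,\tfrac12),$$
with the solutions $(0,0)$ and $(0,-\frac12)$. The problem and its error split into two scalar parts. For data $(u,v)$ write $w=(w',w'')$. Then $w''=\min(1,v_+/\eta)$, and $w'=b$ if and only if $u-\eta b\ge-A$.

For the first solution, the error vanishes if and only if $w'=b$. The choice $\eta=\frac14$ achieves this for all $|u|\le\sigma$, so $\mathrm{Opt}(\sigma)=0$. With the data $y^\delta$, zero error requires $\eta\le A/b<1$.

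For the second solution, the second part of the error is $w''/2$. With the data $y^\delta$ and $\eta<1$ it is at least $\frac14$. On the other hand, the choice $\eta=A$ gives $w'\in[A,b]$ and $w''\le\sigma/A$ for all data in $B(y^\dagger,\sigma)$. The first part of the error is then $A(b-w')\le1/A$. Hence $\mathrm{Opt}(\sigma)\le(1+\sigma)/A$, and (b) follows for $A>4C(1+\sigma)$.

### 4.3 *Example 3: continuity of the rules*

Let $M>\max(2,2C)$, $\kappa=1/(4M)$ and $\nu=\kappa/(2+2\sigma)$. Put
$$P_1=(2,1,1),\qquad P_2=(M,0,0),\qquad P_3=(1,\nu,0),\qquad P_4=(0,0,\nu).$$
For $x=(s,s',t)\in\mathbb R^3$ let $\pi(x)=(1-s-s',s,s')$, and define
$$\ell_j(x)=-P_j\cdot\pi(x)+(T^2+m^j/T)\,t,\qquad\psi=\max\{0,\ H+\ell_1,\dots,H+\ell_4\}.$$
The constants $m$, $T$ and $H$ are chosen large, in this order. The role of $H$ is to make the zero branch inactive on the bounded set of points considered below.

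Take $y^\delta=0$ and the solutions $x^{(1)}=0$, $x^{(2)}=(1,0,0)$ and $x^{(3)}=(0,1,0)$. Then $\psi(x^{(i)})=H$. Let $g_j=\nabla\ell_j$. If the branch $\ell_j$ is active somewhere, the error of $g_j$ for $x^{(i)}$ is the $i$th entry of $P_j$.

All relevant data satisfy $\|y\|\le1+\sigma$. With $\pi=\pi(y)$, the numbers $c_j=P_j\cdot\pi$ are
$$c_1=1+\pi_1,\qquad c_2=M\pi_1,\qquad c_3=\pi_1+\nu\pi_2,\qquad c_4=\nu\pi_3,$$
and $|\nu\pi_2|,|\nu\pi_3|\le\kappa/2$. Call $j$ a *record* at $y$ if $c_j\le c_i-\kappa$ for all $i<j$. The index $1$ is always a record. If $\pi_1\le2\kappa$, then $c_1-c_2\ge\frac12$, so $2$ is a record. If $\pi_1>2\kappa$, then $c_1-c_3$, $c_2-c_3$ and $c_3-c_4$ are all at least $\kappa$, so $3$ and $4$ are records.

Put $\eta^{(j)}=\kappa/(2m^jT)$. We claim that $w=g_j$ for this parameter whenever $j$ is a record at $y$. Indeed, at $x=y-\eta^{(j)}g_j$,
$$\ell_j(x)-\ell_i(x)=c_i-c_j+\tfrac\kappa2(m^{i-j}-1)+\mathcal O(1/T),$$
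uniformly in $y$. For $i<j$ the leading part is at least $\kappa/2$. For $i>j$ it is at least $1$ if $m$ is large, since the $c_i$ are bounded. So for large $T$ the branch $\ell_j$ is active at $x$, and the claim follows.

Consequently, the benchmark in (c) is at most $2$ for $x^{(1)}$, using $j=1$. It is zero for $x^{(2)}$, using $j=2$ or $4$, and zero for $x^{(3)}$, using $j=2$ or $3$.

An element $w$ satisfying the inequality in (c) for all three solutions must therefore lie in $\partial\psi(x^{(2)})\cap\partial\psi(x^{(3)})$. Hence $w\in[g_2,g_4]$ and $\langle w,x^{(2)}-x^{(3)}\rangle=0$. This product equals $0$ for $g_2$ and $\nu$ for $g_4$, so $w=g_2$. Its error for $x^{(1)}$ is $M>2C$, which proves (c).

### 4.4 *Example 4: the error measure*

On $\mathbb R^2$ let $K=\operatorname{diag}(A,1)$, $u_1=(2R,0)$ and $u_2=(R,1)$, and set
$$\psi(x)=h(Kx),\qquad h(u)=\|u-u_1\|+M\operatorname{dist}(u,[u_1,u_2]).$$
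Take $y^\delta=0$ and the solutions $(0,0)$ and $(0,1)$, so that again $\|y\|\le1+\sigma$.

For $\eta=2R+1+\sigma$, the vector $(y-u_1)/\eta$ lies in the unit ball, and hence in $\partial h(u_1)$. Thus $Kx_\eta(y)=u_1$.

For $\eta=1$, let $n=(u_2-u_1)/\|u_2-u_1\|$. Then
$$\partial h(u_2)=n+\{v:\|v\|\le M,\ \langle v,n\rangle\ge0\},\qquad-\langle u_2,n\rangle=\frac{R^2-1}{\sqrt{R^2+1}}.$$
Choosing first $R$ and then $M$ large gives $y-u_2\in\partial h(u_2)$. Thus $Kx_1(y)=u_2$.

The two minimizers are $(2R/A,0)$ and $(R/A,1)$. So the benchmark in (d) is at most $2R/A$ for both solutions. Every $x$ is at distance at least $\frac12$ from one of them, and (d) follows for $A>4RC$. □

## 5. Concluding remarks

We have shown that a correction of the data within the noise ball turns the sequential discrepancy principle into a method that matches, solution by solution, every continuous parameter choice rule bounded by the initial parameter. The comparison holds in the Bregman distance with constant one, at a noise level that can be any multiple of $\delta$ greater than two, and it is stable under inexact minimization. The proof rests on the concavity of a rescaled value function whose slope is the error. The examples show that, for general convex penalties, neither a pure parameter choice nor a smaller factor can achieve the same.

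The analysis uses a known norm bound on the noise and a fidelity built from that norm. It does not cover the Poisson fidelity, and we have not tested the algorithm numerically. It would also be of interest to identify the nonquadratic penalties for which a comparison in norm is possible.
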